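\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathrm{Pr}}
\newcommand\eps{\epsilon}
\newcommand\tmax{t_{\max}}
\newcommand\one{\mathbf{1}}

\title{Deterministic Influence Prediction in Quasi-Polynomial Time\\ for Propagation with Recovery on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to compute, without random sampling, the expected number of active nodes and the distribution of this number on an arbitrary directed network with activation, self-activation and recovery. We prove that these quantities are determined by the joint laws of polylogarithmically many transmission and recovery events at a time, up to a relative change $\eps$ in the rates and an inverse polynomial additive error. This yields a deterministic prediction algorithm with quasi-polynomial running time and no assumption on the topology. The same holds for non-exponential activation times, independent cascades and two-terminal reliability. All these results follow from one theorem on monotone circuits. If such a circuit has size $s$ and depth $D$, and its inputs are $O(\eps^{-2}D^2\log^6(s/\eta))$-wise independent with means $p_i$, then its acceptance probability lies, up to $\eta$, between those for independent inputs with means $p_i\pm\eps p_i(1-p_i)$. Examples show that the dependence on $\log s$ and $1/\eps$ cannot be better than polynomial.
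\end{abstract}

\section{Introduction}

When a message or an infection spreads through a network, the first quantity of interest is its influence, the expected number of active nodes at a given time. For a Markov model on $K$ nodes the influence is determined by a linear system with one unknown for each of the $2^K$ possible active sets. Deterministic prediction methods replace this system by a smaller one, and the difficulty is to know what the replacement loses.

Chow, Ye, Zha and Zhou \cite{CYZZ} group the active sets by size and obtain a Fokker--Planck system with $K+1$ unknowns. Its coefficients are averages over exponentially many sets, which they estimate from a short, deterministically chosen list. Their error bound assumes that these estimates are accurate, and it excludes recovery. They also ask how to treat activation times that are not exponential. Behind their method is a basic question: \emph{can a short deterministic list of scenarios stand in for the random propagation on every network?} We construct such a list, of quasi-polynomial length. It works with recovery and with non-exponential activation times.

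\subsection{Problem description}\label{subsec:problem}

Let $G=(V,E)$ be a directed graph without loops on $K\ge2$ nodes. An active node $u$ activates an out-neighbor $v$ at rate $\alpha_{uv}$. Each node $v$ activates itself at rate $\beta_v$, and recovers to the inactive state at rate $\gamma_v$. The rates are arbitrary nonnegative numbers, and $\Lambda$ denotes their sum. This is the susceptible-infected-susceptible (SIS) model with self-activation. Let $U(t;S)$ be the active set at time $t$ when the source set is $S$. We wish to compute
\[
\rho_j(t;S)=\pr(|U(t;S)|=j)\qquad\text{and}\qquad \mu(t;S)=\sum_{j=0}^K j\rho_j(t;S),\qquad 0\le t\le\tmax .
\]

Near an epidemic threshold these quantities can react sharply to the rates, so we measure accuracy by backward error. For $\theta\in\mathbb R$, write $\pr_\theta$, $\ex_\theta$ and $\mu_\theta$ for the model with rates $e^{\theta}\alpha_{uv}$, $e^{\theta}\beta_v$ and $e^{-\theta}\gamma_v$. The influence $\mu_\theta$ is continuous and nondecreasing in $\theta$. Given $\eps,\eta\in(0,1)$, put
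\[
L=\log\bigl(K(2+\Lambda\tmax)/\eta\bigr).
\]
We compute deterministically, in time $\exp(O(\eps^{-2}L^{11}))$, a prediction $\hat\mu$ with
\begin{equation}\label{eq:goal}
\mu_{-\eps}(t;S)-\eta\ \le\ \hat\mu(t;S)\ \le\ \mu_{\eps}(t;S)+\eta .
\end{equation}
The same holds for every tail sum of $\rho(t;S)$ and for the activation probability of every node (Theorem~\ref{thm:sis}). One list of scenarios serves all source sets and all $t\le\tmax$. Without recovery $\mu_\theta(t;S)=\mu(e^\theta t;S)$, so the perturbation is just a small change of the deadline.

The algorithm rests on a structural fact. Call random bits \emph{$k$-wise independent} if any $k$ or fewer of them are independent. If the transmission and recovery events are only $k$-wise independent, with $k=O(\eps^{-2}L^{10})$, then their higher correlations affect the propagation essentially no more than a relative change $\eps$ in the rates does. This is so even though one chain of infection may involve polynomially many events. We prove this fact for every monotone circuit of small depth (Theorem~\ref{thm:main}).

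The result has three limitations. The running time is not polynomial, and the method does not compete with Monte Carlo simulation in practice. We estimate $\rho$ directly, and make no claim about the individual Fokker--Planck coefficients. Finally, we obtain a small forward error for most values of $\theta$, not for all (Corollary~\ref{cor:use}).

\subsection{Related Work}

Mean-field equations \cite{VOK} and higher moment closures \cite{PHK} give small deterministic systems, but their accuracy depends on the network. Some closures give rigorous upper and lower bounds \cite{SK,WNPP}, with no general control of the gap between them. Exact computation is possible on networks of bounded pathwidth \cite{NN}, while two-terminal reliability is \#P-hard in general \cite{Val}. A recent comparison of fast estimators for independent cascades is \cite{PK}. The methods with guarantees on all networks use random sampling, as in \cite{DSGZ} for continuous-time influence and \cite{FFG} for two-terminal reliability. We know of no published deterministic quasi-polynomial algorithm that achieves \eqref{eq:goal} on all networks.

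Bounded independence is a standard way to remove randomness. Bazzi \cite{Baz} and Braverman \cite{Bra} showed that polylogarithmic independence suffices for DNF formulas and for circuits of constant depth, with no change in the input probabilities. For size $s$ and depth $D$ the required order is $(\log s)^{O(D)}$ \cite{Tal}. Results of this kind cover propagation along short paths, but not general reachability. Bounded independence for random graphs is studied in \cite{AN}, and for majority and percolation in \cite{BGP}. Our bound is polynomial in $D$. In exchange it needs monotonicity and a small change in the probabilities.

The closest technique is Razborov's approximation method for monotone circuits \cite{Raz}. Harnik and Raz \cite{HR} used it to compare a distribution of bounded independence with a denser product distribution; see \cite{CKR,CFMSY,She} for later developments. There each gate is replaced by a narrow DNF formula by means of a sunflower lemma. In the versions known to us the depth is unrestricted, but the two densities differ by a large factor. Such a factor would carry an epidemic across its threshold, and we need the factor $1+\eps$.

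From that work we take the gate-by-gate structure of the argument. From \cite{Bra} we take the idea of offsetting the large supremum of one polynomial by the small $L^2$ error of another of higher degree. Adding a few independent random events is the sprinkling device of percolation theory, and noise was combined with bounded independence in \cite{HLV}. The difference identities below are discrete versions of the Fock space formulas in \cite{LP}. The new ingredient is to represent a gate by a high power of its acceptance probability after sprinkling, and to show that such powers still have low degree.

\section{Proposed Method}

We first express the propagation as a monotone circuit and describe the algorithm. We then prove the error estimate for general monotone circuits and apply it to influence prediction.

A \emph{monotone circuit} is an acyclic network of gates. Its sources are variables or constants, and every other gate is the AND or the OR of two earlier gates. Its size is the number of gates, including sources. The depth of a gate is the length of a longest path to it from a source, and the depth of the circuit is the largest depth of a gate. For $p\in[0,1]^n$ and a Boolean function $f$, let $P_p(f)$ be the probability that $f=1$ on independent bits with means $p_i$. If $f$ is monotone, then $P_p(f)$ is nondecreasing in each $p_i$.

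\subsection{The propagation as a monotone circuit}\label{subsec:circuit}

Following Harris \cite{Har}, give each of the rates $\alpha_{uv},\beta_v,\gamma_v$ an independent Poisson clock, and perform the corresponding transition, if it is possible, whenever the clock rings. Put $\eta'=\eta/(3K)$, and divide $[0,\tmax]$ into
\[
M=\lceil 5(1+\Lambda\tmax)^2/\eta'\rceil
\]
steps of length $h=\tmax/M$. Let $a^m_{uv}$ and $b^m_v$ indicate that the activation clock of $(u,v)$ and the self-activation clock of $v$ ring in step $m$. Let $c^m_v$ indicate that the recovery clock of $v$ does \emph{not} ring in step $m$. These $n=M(|E|+2K)$ bits form a vector $x$. They are independent under $\pr_\theta$, and we denote their vector of means by $p(\theta)$.

For any $x\in\{0,1\}^n$ define $U_0(x)=S$ and
\begin{equation}\label{eq:update}
U_m(x)=\{v:b^m_v=1\}\cup\{v\in U_{m-1}(x):c^m_v=1\}\cup\{v: a^m_{uv}=1\text{ for some }u\in U_{m-1}(x)\}.
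\end{equation}
An \emph{observable} is a function of the form $\phi(U)=\one\{v\in U\}$ or $\phi(U)=\one\{|U|\ge j\}$.

\begin{lemma}\label{lem:circuit}
Fix $S$, a time $t\le\tmax$ and an observable $\phi$, and let $f(x)=\phi(U_{\lfloor t/h\rfloor}(x))$. Then $f$ has a monotone circuit of size $e^{O(L)}$ and depth $O(L^2)$. Moreover,
\[
\bigl|P_{p(\theta)}(f)-\ex_\theta\phi(U(t;S))\bigr|\le\eta'\qquad\text{for }|\theta|\le1 .
\]
\end{lemma}

\begin{proof}
Form a directed graph on $V\times\{0,\dots,M\}$ and one extra root. Join the root to $(v,0)$ if $v\in S$, and to $(v,m)$ if $b^m_v=1$. Join $(v,m-1)$ to $(v,m)$ if $c^m_v=1$, and $(u,m-1)$ to $(v,m)$ if $a^m_{uv}=1$. Then $v\in U_m(x)$ exactly when $(v,m)$ is reachable from the root. Proposition~\ref{prop:circuits} in the Appendix gives the circuit.

We have $U(t;S)=U_{\lfloor t/h\rfloor}(x)$ unless some step contains two rings, or there is a ring in $(\lfloor t/h\rfloor h,t]$. The total rate is at most $3\Lambda$, so this exception has probability at most $M(3\Lambda h)^2/2+3\Lambda h\le\eta'$.
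\end{proof}

\subsection{Estimation of the probabilities $\rho_j(t)$}\label{subsec:alg}

We average \eqref{eq:update} over a small $k$-wise independent set of vectors $x$. Let $w=\lceil\log_2(2n/\eta')\rceil$. Choose multiples $\bar p_i\in[0,1]$ of $2^{-w}$ with $|\bar p_i-p_i(0)|\le2^{-w}$. The rates enter only through these numbers, and we do not count the time needed to read the rates to this precision.

Label the elements of the field $\mathbb F$ of order $2^w$ by $0,\dots,2^w-1$. For each polynomial $\psi$ over $\mathbb F$ of degree less than $k$, define
\begin{equation}\label{eq:scenario}
x^\psi_i=\one\{\psi(i)<2^w\bar p_i\},\qquad i=1,\dots,n .
\end{equation}
For uniformly chosen $\psi$ these bits are $k$-wise independent with means $\bar p_i$, by Proposition~\ref{prop:joffe}. The sets $U_m(x^\psi)$ take the place of the list of likely active sets used in \cite{CYZZ}.

\begin{algorithm}[ht]
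\caption{Deterministic influence prediction}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input} the network and its rates, $\tmax$, $\eps$, $\eta$, a source set $S$ and a time $t\le\tmax$.
\STATE Set $k=\lceil C_0\eps^{-2}L^{10}\rceil$, where $C_0$ is a sufficiently large absolute constant.
\STATE For each of the $2^{wk}$ polynomials $\psi$, compute $U^\psi=U_{\lfloor t/h\rfloor}(x^\psi)$ from \eqref{eq:update} and \eqref{eq:scenario}.
\RETURN $\hat\rho_j(t;S)=2^{-wk}\,\#\{\psi:|U^\psi|=j\}$ for $0\le j\le K$, and $\hat\mu(t;S)=\sum_j j\hat\rho_j(t;S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Error estimate for monotone circuits}\label{subsec:error}

A gate of a monotone circuit need not be close to any polynomial of low degree. We will attach to each gate a function that is close to one. This function equals $1$ where the gate is true, and it is tiny unless a little sprinkling is likely to make the gate true. The logic of the circuit then becomes a list of approximate polynomial identities, which bounded independence preserves.

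Fix $p\in(0,1)^n$. Inner products and the norm $\|\cdot\|_2$ refer to independent bits with means $p_i$. For $A\subseteq\{1,\dots,n\}$ put
\[
p_A=\prod_{i\in A}p_i,\qquad \chi_A(x)=\prod_{i\in A}\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}} .
\]
The $\chi_A$ form an orthonormal basis. Let $F^{\le r}=\sum_{|A|\le r}\langle F,\chi_A\rangle\chi_A$.

We write $x\vee y$ for the coordinatewise OR, and identify sets with their indicator vectors. Let $\Delta_iF(x)=F(x\vee\{i\})-F(x)$. These operators commute, and we put $\Delta_A=\prod_{i\in A}\Delta_i$. Applying $\Delta_A$ to each basis function gives
\[
\Delta_AF(x)=\prod_{i\in A}\frac{1-x_i}{\sqrt{p_i(1-p_i)}}\ \sum_{B\supseteq A}\langle F,\chi_B\rangle\chi_{B\setminus A}(x).
\]
The product and the sum depend on disjoint sets of bits. Hence
\begin{equation}\label{eq:fock}
p_A(\ex\Delta_AF)^2\le\langle F,\chi_A\rangle^2,\qquad
p_A\ex(\Delta_AF)^2=\sum_{B\supseteq A}\langle F,\chi_B\rangle^2 .
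\end{equation}

For $0<\kappa\le1$, call $F$ \emph{$\kappa$-smooth} if
\begin{equation}\label{eq:smooth}
\sum_A\kappa^{|A|}p_A\,(\Delta_AF(x))^2\le1\qquad\text{for every }x\in\{0,1\}^n .
\end{equation}
The term $A=\emptyset$ shows that $|F|\le1$. A $\kappa$-smooth function is also $\kappa'$-smooth for every $\kappa'\le\kappa$. For $0<\sigma\le1$ define the sprinkling operator
\[
Tf(x)=\ex f(x\vee Z),
\]
where $Z$ has independent bits with means $\sigma p_i$.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[label=(\alph*)]
\item If $|f|\le1$, then $Tf$ is $\sigma$-smooth.
\item A product of $R$ functions that are $\kappa$-smooth is $(\kappa/R)$-smooth.
\item If $F$ is $\kappa$-smooth, then $\|F-F^{\le r}\|_2\le e^{-\kappa r/4}$ for every $r\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $x$ and let $f_x(z)=f(x\vee z)$. Then $\Delta_ATf(x)=\ex\Delta_Af_x(Z)$. Apply the first relation in \eqref{eq:fock} to $f_x$, with the means $\sigma p_i$ in place of $p_i$, and sum over $A$. By Parseval's identity,
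\[
\sum_A\sigma^{|A|}p_A(\Delta_ATf(x))^2\le\ex f_x(Z)^2\le1 .
\]

(b) We have $\Delta_i(FH)(x)=\Delta_iF(x)\,H(x\vee\{i\})+F(x)\,\Delta_iH(x)$. Iterating this rule gives
\[
\Delta_A(F_1\cdots F_R)(x)=\sum_{(B_1,\dots,B_R)}\ \prod_{l=1}^R(\Delta_{B_l}F_l)(x\vee B_1\vee\dots\vee B_{l-1}).
\]
The sum runs over the $R^{|A|}$ ordered partitions of $A$ into $R$ possibly empty parts. By the Cauchy--Schwarz inequality,
\[
\sum_A\Bigl(\frac\kappa R\Bigr)^{|A|}p_A\bigl(\Delta_A(F_1\cdots F_R)(x)\bigr)^2
\le\sum_{B_1,\dots,B_R}\ \prod_{l=1}^R\kappa^{|B_l|}p_{B_l}\bigl((\Delta_{B_l}F_l)(x\vee B_1\vee\dots\vee B_{l-1})\bigr)^2,
\]
where we may let the $B_l$ range over all sets. Sum over $B_R$ first, then over $B_{R-1}$, and so on. Each sum is at most $1$, because \eqref{eq:smooth} holds at every point.

(c) Take the expectation of \eqref{eq:smooth} and use the second relation in \eqref{eq:fock}. This gives
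\[
\sum_B(1+\kappa)^{|B|}\langle F,\chi_B\rangle^2\le1 .
\]
Thus $\|F-F^{\le r}\|_2^2\le(1+\kappa)^{-r}\le e^{-\kappa r/2}$.
\end{proof}

Next we evaluate truncations of smooth functions on bits of bounded independence. The value of a truncation there may be unrelated to the value of the function itself. Nevertheless, the truncations multiply almost correctly.

\begin{lemma}\label{lem:transfer}
Suppose that $p_*\le p_i\le1-p_*$ for all $i$. Let $0<\delta<1$ and $Q=(n+1)/p_*$, and set
\[
r_1=\lceil4\kappa^{-1}\log(1/\delta)\rceil,\qquad r=r_1+\lceil2\kappa^{-1}r_1\log Q\rceil .
\]
Let $X$ be $4r$-wise independent with means $p_i$. For any function $F$ define the random variable $\widetilde F=F^{\le r}(X)$, which is linear in $F$.
\begin{enumerate}[label=(\alph*)]
\item For every $F$, we have $\ex\widetilde F^2\le\|F\|_2^2$.
\item If $F$, $H$ and $FH$ are $\kappa$-smooth, then $\ex\bigl|\widetilde F\widetilde H-\widetilde{FH}\bigr|\le4\delta$.
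\end{enumerate}
\end{lemma}

\begin{proof}
If a polynomial $q$ has degree at most $2r$, then $q^2$ has degree at most $4r$, and so
\begin{equation}\label{eq:match}
\ex q(X)^2=\|q\|_2^2 .
\end{equation}
This proves (a). For (b), write
\[
F^{\le r}H^{\le r}-(FH)^{\le r}=(F^{\le r}-F^{\le r_1})H^{\le r}+q,\qquad q=F^{\le r_1}H^{\le r}-(FH)^{\le r}.
\]
By Cauchy--Schwarz, \eqref{eq:match} and Lemma~\ref{lem:smooth}(c), the expected absolute value of the first term at $X$ is at most
\[
\|F^{\le r}-F^{\le r_1}\|_2\,\|H^{\le r}\|_2\le\delta .
\]

There are at most $(n+1)^{r_1}$ sets $A$ with $|A|\le r_1$, and each has $\chi_A^2\le p_*^{-r_1}$. Since $\|F\|_2\le1$, Cauchy--Schwarz gives $\|F^{\le r_1}\|_\infty\le Q^{r_1/2}$. Now decompose
\[
q=F^{\le r_1}(H^{\le r}-H)+(F^{\le r_1}-F)H+\bigl(FH-(FH)^{\le r}\bigr).
\]
Lemma~\ref{lem:smooth}(c) and $|H|\le1$ give $\|q\|_2\le Q^{r_1/2}e^{-\kappa r/4}+\delta+\delta\le3\delta$. As $q$ has degree at most $2r$, \eqref{eq:match} gives $\ex|q(X)|\le3\delta$.
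\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ be computed by a monotone circuit of size at most $s$ and depth at most $D$, where $s\ge2$ and $D\ge1$. Let $\eps,\eta\in(0,\frac12]$ and $p\in[0,1]^n$, and put
\[
p_i^\pm=p_i\pm\eps p_i(1-p_i).
\]
If $X$ is $k$-wise independent with means $p_i$, and $k\ge C\eps^{-2}D^2\log^6(s/\eta)$, then
\[
P_{p^-}(f)-\eta\ \le\ \pr(f(X)=1)\ \le\ P_{p^+}(f)+\eta .
\]
\end{theorem}

\begin{proof}
\textit{Reductions.} Exchanging AND with OR and the constant $0$ with $1$ gives a circuit for $1-f(\one-x)$. The vector $\one-X$ is $k$-wise independent, and $(\one-p)^+=\one-p^-$. So the lower bound follows from the upper bound, and we prove only the latter.

Discard unused variables, so that $n\le s$. Let $p_*=\eta/(10s)$. Replace each variable with $p_i<p_*$ by the constant $0$, and each variable with $p_i>1-p_*$ by $1$. This changes $\pr(f(X)=1)$ by at most $\eta/10$. It increases $P_{p^+}(f)$ by at most $\eta/10$, since $f$ is monotone and $p^+\ge p$. It therefore suffices to prove the upper bound with error $4\eta/5$ when all $p_i\in[p_*,1-p_*]$.

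Set
\[
\tau=\frac{\eta}{10},\qquad \delta=\frac{\eta^2}{400s},\qquad R=\Bigl\lceil\log_2\frac1\delta\Bigr\rceil,\qquad \sigma=\frac{\eps}{DR+1},\qquad\kappa=\frac{\sigma}{3R}.
\]
Then $\kappa^{-1}=O(\eps^{-1}D\log^2(s/\eta))$, and the integer $r$ of Lemma~\ref{lem:transfer} is $O(\kappa^{-2}\log^2(s/\eta))$. Thus $k\ge4r$ if $C$ is large enough.

\textit{A smooth function for each gate.} Let $Z_1,Z_2,\dots$ be independent copies of $Z$, independent of $X$. Put $Y_0=0$ and $Y_d=Z_1\vee\dots\vee Z_{dR}$. For a gate $g$ of depth $d(g)$ that computes the function $f_g$, define
\[
H_g(x)=\bigl((Tf_g)(x\vee Y_{d(g)})\bigr)^R\in[0,1].
\]
For fixed $Z_1,Z_2,\dots$, the function inside the power is $T$ applied to $f_g(\,\cdot\vee Y_{d(g)})$. By Lemma~\ref{lem:smooth}(a) and (b), any product of at most three of the functions $H_g$ is therefore $\kappa$-smooth. We apply Lemma~\ref{lem:transfer} conditionally on the $Z_l$. Note that, by monotonicity,
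\begin{equation}\label{eq:one}
f_g(x\vee Y_{d(g)})=1\quad\Longrightarrow\quad H_g(x)=1 .
\end{equation}

\textit{The gate relations.} Let $g'$ be an input of $g$. Fix $x$, condition on $Y_{d(g')}$, and put $y=x\vee Y_{d(g')}$ and $\lambda=Tf_{g'}(y)$. Each of the next $R$ vectors $Z_l$ gives $f_{g'}(y\vee Z_l)=1$ with probability $\lambda$, independently of the others. All of them are contained in $Y_{d(g)}$, because $d(g)>d(g')$. Hence
\begin{equation}\label{eq:boost}
\ex\bigl[H_{g'}(x)\,\one\{f_{g'}(x\vee Y_{d(g)})=0\}\bigr]\le\max_{0\le\lambda\le1}\lambda^R(1-\lambda)^R=4^{-R}\le\delta^2 .
\end{equation}

Let $g$ have inputs $g_1$ and $g_2$. If $g$ is an OR gate, call each of $H_{g_1}$ and $H_{g_2}$ a \emph{premise} of $g$. If $g$ is an AND gate, its only premise is $H_{g_1}H_{g_2}$. By \eqref{eq:one} and \eqref{eq:boost}, a premise $F$ of $g$ satisfies
\[
\ex\bigl[F(x)(1-H_g(x))\bigr]\le c\,\delta^2\qquad\text{for every }x,
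\]
where $c=1$ for an OR gate and $c=2$ for an AND gate. The function $F(1-H_g)$ takes values in $[0,1]$. Averaging over $x$ and using Jensen's inequality, we get $\ex\|F(1-H_g)\|_2\le\sqrt c\,\delta$. The two parts of Lemma~\ref{lem:transfer} now give
\begin{equation}\label{eq:gate}
\ex\bigl|\widetilde F(1-\widetilde H_g)\bigr|
\le\ex\bigl|\widetilde F-\widetilde{FH_g}\bigr|+\ex\bigl|\widetilde{FH_g}-\widetilde F\widetilde H_g\bigr|
\le(\sqrt c+4)\delta ,
\end{equation}
where the expectations are over both $X$ and the $Z_l$. For an AND gate we also have
\begin{equation}\label{eq:and}
\ex\bigl|\widetilde H_{g_1}\widetilde H_{g_2}-\widetilde{H_{g_1}H_{g_2}}\bigr|\le4\delta .
\end{equation}

For each gate, the bounds in \eqref{eq:gate} and \eqref{eq:and} add up to at most $10\delta$. Let $\mathcal E$ be the event that all the absolute values on their left sides, over all gates and premises, are at most $\tau$. By Markov's inequality,
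\[
\pr(\mathcal E^c)\le10s\delta/\tau=\eta/4 .
\]

\textit{Induction through the circuit.} We claim that on $\mathcal E$ every gate satisfies
\begin{equation}\label{eq:claim}
f_g(X)=1\quad\Longrightarrow\quad \widetilde H_g\ge1-2\tau .
\end{equation}
If $g$ is a source, then $H_g$ depends on at most one variable. So $\widetilde H_g=H_g(X)$, and \eqref{eq:claim} follows from \eqref{eq:one}.

Now suppose that \eqref{eq:claim} holds for both inputs of $g$, and that $f_g(X)=1$. If $g$ is an OR gate, one of its premises has $\widetilde F\ge1-2\tau\ge\frac12$. If $g$ is an AND gate, its premise has $\widetilde F\ge(1-2\tau)^2-\tau\ge\frac12$. In both cases $|\widetilde F(1-\widetilde H_g)|\le\tau$ gives $|1-\widetilde H_g|\le2\tau$. This proves the claim.

\textit{The output.} Let $o$ be the output gate. By Lemma~\ref{lem:transfer}(a) and the bound $H_o(x)^2\le(Tf)(x\vee Y_D)$,
\[
(1-2\tau)^2\,\pr(\widetilde H_o\ge1-2\tau)\le\ex\widetilde H_o^2\le\ex\|H_o\|_2^2\le P_{p'}(f).
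\]
Here $p'$ is the vector of means after $DR+1$ sprinklings:
\[
1-p_i'=(1-p_i)(1-\sigma p_i)^{DR+1}\ge(1-p_i)(1-\eps p_i)=1-p_i^+ .
\]
Since $(1-2\tau)^2\ge1-4\tau$, it follows that $\pr(\widetilde H_o\ge1-2\tau)\le P_{p^+}(f)+4\tau$. Together with \eqref{eq:claim} this gives
\[
\pr(f(X)=1)\le P_{p^+}(f)+4\tau+\frac\eta4\le P_{p^+}(f)+\frac{4\eta}5 . \qedhere
\]
\end{proof}

The vectors $Z_l$ and the functions $H_g$ occur only in the analysis. Algorithm~\ref{alg:main} never computes them.

\subsection{Error estimate for influence prediction}

\begin{theorem}\label{thm:sis}
For every network and all $\eps,\eta\in(0,1)$, Algorithm~\ref{alg:main} runs in time $\exp(O(\eps^{-2}L^{11}))$. For every source set $S$, every $t\le\tmax$ and every observable $\phi$,
\begin{equation}\label{eq:obs}
\ex_{-\eps}\phi(U(t;S))-\frac\eta K\ \le\ 2^{-wk}\sum_\psi\phi(U^\psi)\ \le\ \ex_{\eps}\phi(U(t;S))+\frac\eta K .
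\end{equation}
In particular, $\sum_{l\ge j}\hat\rho_l(t;S)$ lies between $\pr_{-\eps}(|U(t;S)|\ge j)$ and $\pr_{\eps}(|U(t;S)|\ge j)$ up to an error $\eta/K$, and $\hat\mu$ satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Since $w=O(L)$, there are $2^{wk}=\exp(O(\eps^{-2}L^{11}))$ scenarios. Each takes time polynomial in $n$, $w$ and $k$. The field can be constructed by exhaustive search in time $2^{O(w)}$.

Let $f$ be as in Lemma~\ref{lem:circuit}. Apply Theorem~\ref{thm:main} to $f$ and $X=x^\psi$, with parameters $\eps/2$ and $\eta'$. This is allowed when $C_0$ is large, since $D=O(L^2)$ and $\log(s/\eta')=O(L)$. The middle term of \eqref{eq:obs} therefore lies between $P_{\bar p^-}(f)-\eta'$ and $P_{\bar p^+}(f)+\eta'$, where now $q^\pm=q\pm\frac\eps2q(1-q)$.

Write $p=p(0)$. The maps $q\mapsto q^\pm$ are $2$-Lipschitz, so $|P_{\bar p^\pm}(f)-P_{p^\pm}(f)|\le2n2^{-w}\le\eta'$.

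For $q\in[0,1]$, Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
\begin{aligned}
1-q^+&=(1-q)(1-\tfrac\eps2q)\ge(1-q)^{1+\eps/2}\ge(1-q)^{e^{\eps}},\\
1-q^-&=(1-q)(1+\tfrac\eps2q)\le(1-q)^{1-\eps/2}\le(1-q)^{e^{-\eps}}.
\end{aligned}
\end{equation}
Let $q$ be the probability that a given clock rings in a step. Multiplying its rate by $e^{\theta}$ raises $1-q$ to the power $e^\theta$. A recovery bit has mean $1-q$, and $(1-q)^\pm=1-q^\mp$. Thus \eqref{eq:bern} gives
\[
p(-\eps)\le p^-\le p^+\le p(\eps)
\]
in every coordinate. Monotonicity and Lemma~\ref{lem:circuit} now yield \eqref{eq:obs}, with total error $3\eta'=\eta/K$. Summing \eqref{eq:obs} over the observables $\one\{v\in U\}$ gives \eqref{eq:goal}.
\end{proof}

Write $\hat\mu_\theta$ for the output of the algorithm when it is run on the rates of the model $\pr_\theta$.

\begin{corollary}\label{cor:use}
Fix $t\le\tmax$, and in (a) and (b) fix also $S$.
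\begin{enumerate}[label=(\alph*)]
\item There is $\theta\in[-\eps,\eps]$ with $|\hat\mu-\mu_\theta|\le\eta$. Also, $\hat\mu_{-\eps}-\eta\le\mu\le\hat\mu_\eps+\eta$, so two runs give certified bounds on the exact influence.
\item Let $0<\delta<1$ and $\eps=\delta^2/(2\log(1+K/\eta))$. For all $\theta\in[-1,1]$ outside a set of measure at most $\delta$,
\[
|\hat\mu_\theta-\mu_\theta|\le2\delta\mu_\theta+3\eta .
\]
\item For any budget $j$, one can find deterministically, in time $\exp(O(\eps^{-2}L^{11}))$, a set $S^*$ of size at most $j$ with
\[
\mu_\eps(t;S^*)\ge(1-1/e)\max_{|S|\le j}\mu_{-\eps}(t;S)-2\eta .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:goal}, applied to the models $\theta=0,\pm\eps$, and from continuity in $\theta$.

For (b), the function $\Phi(\theta)=\log(\mu_\theta+\eta)$ is nondecreasing, and its total increase is at most $\log(1+K/\eta)$. Hence
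\[
\int_{-1}^1\bigl[\Phi(\theta+\eps)-\Phi(\theta-\eps)\bigr]\,d\theta\le2\eps\log(1+K/\eta)=\delta^2 .
\]
So the integrand is at most $\delta$ outside a set of measure at most $\delta$. For such $\theta$, \eqref{eq:goal} gives
\[
e^{-\delta}(\mu_\theta+\eta)-2\eta\le\hat\mu_\theta\le e^\delta(\mu_\theta+\eta),
\]
which implies the claim.

For (c), each $|U^\psi|$ is the size of the union of a fixed set and one set for each source. Thus $\hat\mu(t;\cdot)$ is nonnegative, monotone and submodular. The greedy algorithm maximizes such a function under a cardinality constraint within a factor $1-1/e$ \cite{NWF}, using at most $K^2$ evaluations. Now apply \eqref{eq:goal}.
\end{proof}

\section{Further models and examples}

We report no numerical experiments, since the bounds above are too large for them to be informative. Instead we apply the method to non-Markov propagation, and then test its hypotheses on two examples.

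\textit{Arbitrary activation times.} Give each edge a delay $t_{uv}$ and each node an infectious period $\ell_u$. These variables are independent, with arbitrary given laws on $\{0,1,2,\dots\}\cup\{\infty\}$. The edge $(u,v)$ has length $t_{uv}$ if $t_{uv}\le\ell_u$, and is deleted otherwise. Let $U(t;S)$ be the set of nodes within distance $t$ of $S$. This is the set of nodes activated by time $t$ in a model with permanent recovery, and $\ell_u=\infty$ gives the model without recovery. Define $\pr_\theta$ by raising the survival function of each delay to the power $e^\theta$, and that of each period to the power $e^{-\theta}$.

\begin{theorem}\label{thm:general}
Let $\tmax\ge0$ be an integer and $L=\log(K(2+\tmax)/\eta)$. For the model just described, a deterministic algorithm with running time $\exp(O(\eps^{-2}L^{11}))$ achieves \eqref{eq:obs} and \eqref{eq:goal} for every $S$ and every integer $t\le\tmax$.
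\end{theorem}

\begin{proof}
Let $\xi$ be a delay or a period. For $0\le l\le\tmax$, introduce independent events ``$\xi$ stops at $l$'' of probability $q_l=\pr(\xi=l\mid\xi\ge l)$, taking $q_l=1$ when this is undefined. The first $l$ at which $\xi$ stops has the law of $\xi$ on $\{0,\dots,\tmax\}$. Raising the survival function to a power raises each $1-q_l$ to that power. As bits we use the indicators of these events for delays, and of their complements for periods.

Form a graph on $V\times\{0,\dots,\tmax\}$. Always join $(u,m)$ to $(u,m+1)$. Join $(u,m)$ to $(v,m+l)$ if $t_{uv}$ stops at $l$ and $\ell_u$ stops at no $l'<l$. The presence of such an arc is an AND of at most $\tmax+1$ bits, and it implies $t_{uv}\le l\le\ell_u$. Conversely, an undeleted edge gives these arcs with $l=t_{uv}$. So $v\in U(t;S)$ exactly when $(v,t)$ is reachable from $S\times\{0\}$.

By Proposition~\ref{prop:circuits}, every observable has a monotone circuit of size $e^{O(L)}$ and depth $O(L^2)$. The scenarios \eqref{eq:scenario} and the proof of Theorem~\ref{thm:sis} now apply, with no discretization error.
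\end{proof}

Without recovery, real delays can be rounded up to multiples of $\eta\tmax/K$. This changes every activation time by at most $\eta\tmax$, so Theorem~\ref{thm:general} covers them up to that shift.

Delays in $\{0,\infty\}$ give the independent cascade model \cite{KKT}. In that case Theorem~\ref{thm:main} applies directly to the edges. It gives, deterministically in time $\exp(O(\eps^{-2}\log^{11}(K/\eta)))$, a number that lies up to $\eta$ between the two-terminal reliabilities at the edge probabilities $p^-$ and $p^+$. This holds for every directed or undirected graph.

\textit{Logarithmic independence is necessary.} Join a source to a target by $3^{k+2}$ disjoint paths of $k+1$ edges, each edge being open with probability $\frac12$. For $\eps\le\frac12$ we have $p_i^-\ge\frac38$. So under $p^-$ the target is reached with probability at least
\[
1-\exp\bigl(-3^{k+2}(3/8)^{k+1}\bigr)\ge1-e^{-3}.
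\]
Now condition each path to have an odd number of closed edges. The edges remain $k$-wise independent with means $\frac12$, but the target is never reached. Hence $k=\Omega(\log K)$ is needed even for constant $\eps$ and $\eta$.

\textit{The change in the probabilities is necessary.} Let $\eps\le\frac13$, and let $\nu$ be the largest odd integer not exceeding $1/\eps$. Put
\[
\omega=2^{-\nu}\binom{\nu-1}{(\nu-1)/2}=\Theta(\nu^{-1/2}).
\]
Take $\nu$ fair bits and condition on their parity. They remain $(\nu-1)$-wise independent. Since $|\sum_{j>\nu/2}(-1)^j\binom\nu j|=2^\nu\omega$, one choice of parity makes their majority equal to $1$ with probability $\frac12+\omega$.

For independent bits with common mean $q$, the probability of a majority has derivative at most $2\nu\omega$ in $q$. At $q=\frac12+\frac\eps4$ it is therefore at most $\frac12+\frac\omega2$.

Take $\lceil40/\omega^2\rceil$ independent blocks of $\nu$ bits. Let $f=1$ when at least a fraction $\frac12+\frac{3\omega}4$ of the block majorities equal $1$. By Chebyshev's inequality, $\pr(f(X)=1)\ge0.9$ for the conditioned bits, while $P_{p^+}(f)\le0.1$. By Proposition~\ref{prop:circuits}, $f$ has a monotone circuit of size $\eps^{-O(1)}$ and depth $O(\log^2(1/\eps))$. Thus Theorem~\ref{thm:main} needs $k=\Omega(1/\eps)$, and with $p$ in place of $p^\pm$ it would need $k=s^{\Omega(1)}$.

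\section{Concluding remarks}

On every network, with or without recovery, the influence and the distribution of the number of active nodes are determined by correlations of polylogarithmic order among the underlying events, up to a small relative change in the rates. An explicit list of quasi-polynomially many scenarios therefore predicts them for all source sets at once. The proof uses only that propagation is monotone and that it can be evaluated in small depth.

Three questions remain. Can \eqref{eq:goal} be achieved in deterministic polynomial time for fixed $\eps$? Can the forward error be made small at every value of the rates in quasi-polynomial time? Our last example shows that no theorem on bounded independence for general monotone circuits will do this. Finally, can the dependence on $D$ be removed from Theorem~\ref{thm:main}? That would extend the method to threshold contagions that run for many rounds.

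\section*{Appendix}

Both facts below are standard. The second goes back to Joffe \cite{Jof}.

\begin{proposition}\label{prop:circuits}
Let $\nu\ge2$. The following are computed by monotone circuits of size $\nu^{O(1)}$ and depth $O(\log^2\nu)$: the reachability relation of a directed graph on $\nu$ vertices, from the indicators of its arcs; and the functions $\one\{x_1+\dots+x_\nu\ge j\}$ for $0\le j\le\nu$.
\end{proposition}

\begin{proof}
For reachability, put ones on the diagonal of the adjacency matrix and square it $\lceil\log_2\nu\rceil$ times in Boolean arithmetic. Each squaring has size $O(\nu^3)$ and depth $O(\log\nu)$.

For the thresholds, split the bits into two halves. The sum is at least $j$ exactly when, for some $l$, the first half has sum at least $l$ and the second has sum at least $j-l$. The recursion has $\lceil\log_2\nu\rceil$ levels, each of size $O(\nu^2)$ and depth $O(\log\nu)$.
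\end{proof}

\begin{proposition}\label{prop:joffe}
Let $\psi$ be a uniformly random polynomial of degree less than $k$ over a finite field. Its values at any $k$ or fewer distinct points are independent and uniform.
\end{proposition}

\begin{proof}
Evaluation at these points is a linear map of the coefficients. It is onto by Lagrange interpolation, so all its fibers have the same size.
\end{proof}

\end{document}
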